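\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Delay equations with time-dependent coefficients]
{Small solutions, completeness and optimal control for delay equations
with time-dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $a,b$ be real bounded measurable functions, with $b$ of one sign and
separated from zero. We prove that no nontrivial solution of
$\dot x(t)=a(t)x(t)+b(t)x(t-1)$ decays faster than every exponential.
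No periodicity, recurrence or smoothness is assumed. We deduce that the
solutions of at most exponential growth on the whole line are complete, and
obtain a convergent procedure for the minimum energy null control. For periodic
equations with a $C^2$ variable delay $\tau>0$, $\tau'<1$, absence of small
solutions and completeness both hold if the circle map $t\mapsto t-\tau(t)$ has
no cycles. Both fail if it has an attracting and a repelling hyperbolic cycle.
\end{abstract}
\maketitle

\section{Introduction}

This article deals with the controlled delay equation
\begin{equation}\label{eq:1}
\dot x(t)=a(t)x(t)+b(t)x(t-1)+u(t),\quad t>0,
\end{equation}
with initial data $(x(0),x|_{(-1,0)})$ in the space $\cM=\CC\times L^2(-1,0)$.
The only assumption on the coefficients is
\begin{equation}\label{eq:H}
a,b\in L^\infty(\R)\ \text{are real, and either } b\ge c \text{ a.e. or }
b\le -c\text{ a.e., for some } c>0 .
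\end{equation}
Given $T>1$, a control $u\in L^2(0,T)$ is a \emph{null control} if $x=0$ on
$[T-1,T]$. The \emph{optimal control} is the null control of least norm.

For autonomous equations the optimal control can be sought through
eigenfunction expansions, see \cite{BM}. Barkhayev and Lyubarskii \cite{BL}
treated the case $a=0$, $b=1$ with an additional distributed term. They
recovered the optimal control from these, generally divergent, expansions and
suggested that their procedure has a much wider scope. Any procedure of this
kind rests on two facts: the elementary solutions are complete, and a state is
determined by its Fourier coefficients. For constant coefficients both come from
the theory of entire functions. For variable coefficients there is no
characteristic function, and these two facts become the main difficulty.

The obstruction is a \emph{small solution}: a solution with $u=0$ such that
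$e^{\lambda t}x(t)\to0$ as $t\to+\infty$ for every $\lambda\in\R$. Small
solutions are well understood for autonomous equations and for periodic ones
whose delay is a multiple of the period, see \cite{He,HV,KV}. For real analytic
coefficients see \cite{CV}. Mallet-Paret \cite{MP} excluded small solutions on
the attractors of nonlinear equations, see also \cite{Ga}, and Cao \cite{Cao}
related superexponential decay to infinitely fast oscillation. The Floquet
theory of periodic equations with $b$ of one sign was developed in
\cite{MS,MN1}. To our knowledge, it has remained open whether \eqref{eq:H} alone
excludes small solutions, even for $C^\infty$ coefficients.

We prove that it does (Theorem \ref{th:main}), and extend this to
unidirectional cyclic systems. We then construct complete biorthogonal systems
of exponentially bounded solutions, which replace the eigenfunctions, and
recover the optimal control from the Fourier coefficients of the initial data
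(Section \ref{s:opt}). Unlike \cite{BL}, we allow no distributed term, and our
reconstruction uses matrices rather than scalar weights. Section \ref{s:var}
shows that the form of the delay matters. For example, the equation
\begin{equation}\label{eq:ex}
\dot x(t)=x(t-1-\eps\sin 2\pi t),\qquad 0<\eps<1/(2\pi),
\end{equation}
has nontrivial small solutions, and its Floquet solutions are incomplete.

Counting sign changes reduces Theorem \ref{th:main} to a Weierstrass theorem
for iterated integrals of weights with uniform upper and lower bounds. We prove
the latter by means of Fekete points. An annihilating measure would bound the
generalized polynomials in the middle of an interval by their values near its
ends, and this is impossible for reasons of logarithmic capacity. The link
between non-density and such Remez type bounds is familiar from the work of
Borwein and Erd\'elyi on M\"untz spaces, see \cite[Ch.~4]{BE}.

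\section{The homogeneous problem}

In this section the delay may be variable. We assume \eqref{eq:H} and consider
\begin{equation}\label{eq:hom}
\dot x(t)=a(t)x(t)+b(t)x(r(t)),
\end{equation}
where $r\in C^1(\R)$, and both $r'(t)$ and $t-r(t)$ lie between positive
constants. We put $R=r^{-1}$; powers of $r$ and $R$ denote iterates. In Sections
\ref{s:small} and \ref{s:opt} we take $r(t)=t-1$.

The \emph{state} of a solution at the moment $t$ is
$(x(t),x|_{(r(t),t)})\in\CC\times L^2(r(t),t)$. Each state at $t_0$ generates a
unique solution \emph{starting at} $t_0$, locally absolutely continuous on
$[t_0,\infty)$. Since $b\ne0$ a.e., there is also backward uniqueness: a
solution which vanishes for all large $t$ is trivial.

The adjoint equation
\begin{equation}\label{eq:adj}
\dot y(t)=-a(t)y(t)-b(R(t))R'(t)\,y(R(t))
\end{equation}
is solved to the left. Differentiation shows that the bilinear form
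\begin{equation}\label{eq:pair}
\langle x,y\rangle_t=x(t)y(t)+\int_t^{R(t)}b(s)x(r(s))y(s)\,ds
\end{equation}
does not depend on $t$. Each bounded functional on the states at the moment $t$
equals $\langle\cdot,y\rangle_t$ for exactly one adjoint solution starting at
$t$. The function $y(-t)$ solves an equation of the form \eqref{eq:hom} with the
same sign of $b$ and with $-R(-t)$ in place of $r(t)$. So our results apply to
\eqref{eq:adj} as well.

The substitution $x\mapsto x\exp(-\int_0^ta)$, $y\mapsto y\exp(\int_0^ta)$
removes $a$ and replaces $b$ by $b\exp(-\int_{r(t)}^ta)$. It preserves
\eqref{eq:H}, \eqref{eq:pair}, zeros, smallness, exponential boundedness and
periodicity of the equation. In all proofs concerning \eqref{eq:hom} we
therefore \emph{assume that} $a=0$.

A \emph{weight} on a compact interval $I$ is a real measurable function of one
sign whose modulus lies between positive constants. A \emph{chain} with weights
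$w_1,w_2,\dots$ is a finite or infinite sequence of real continuous functions
$f_0,f_1,\dots$ such that, for $n\ge1$, $f_n$ is absolutely continuous and
$f_n'=w_nf_{n-1}$. Changing the signs of the $f_n$, one can make all weights
positive. A real solution $x$ with $a=0$ gives the chain
$$
f_n=x\circ R^n,\qquad w_n=(b\circ R^n)(R^n)'.
$$
By the mean value theorem, for any chain and any $s<s'$,
\begin{equation}\label{eq:mv}
f_n(s')-f_n(s)=f_{n-1}(\sigma)\int_s^{s'}w_n\quad\text{for some }\sigma\in(s,s').
\end{equation}

\begin{lemma}\label{l:rolle}
If $f_n$ has at most $p$ zeros in an interval, then $f_{n+j}$ has at most $p+j$
zeros there. If the functions of an infinite chain have no common zero in a
compact interval $J$, then $f_n$ has finitely many zeros in $J$ for all large $n$.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:mv}. For the second, cover $J$ by
finitely many intervals on each of which some $f_n$ has no zeros.
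\end{proof}

The next lemma is a sublevel estimate of van der Corput type.

\begin{lemma}\label{l:sub}
Let $f_0,\dots,f_k$ be a chain on $I$ with $|w_i|\ge c_i>0$. Then
$$
\max_I|f_k|\ge c_1\cdots c_k\Bigl(\frac{|I|}{(k+1)^2}\Bigr)^k\min_I|f_0| .
$$
\end{lemma}

\begin{proof}
We may assume $\min|f_0|=1$. Put $\eta=|I|/(k+1)^2$,
$\lambda_i=c_1\cdots c_i\eta^i$ and $A_i=\{|f_i|<\lambda_i\}$, so that $A_0$ is
empty. By Lemma \ref{l:rolle}, $I$ splits into at most $i$ intervals on which
$f_i$ is monotone. Hence $\int_{A_i}|f_i'|\le2i\lambda_i$. Outside $A_{i-1}$ we
have $|f_i'|\ge\lambda_i/\eta$, so $|A_i\setminus A_{i-1}|\le2i\eta$. Therefore
$|A_k|\le k(k+1)\eta<|I|$.
\end{proof}

\begin{lemma}\label{l:markov}
Let $k\ge2$ and let $f_0,\dots,f_k$ be a chain on $[-\delta,\delta]$ with
$1/M\le|w_i|\le M$. Suppose that there are no $k$ points at which $f_0$ has
strictly alternating signs. Then $|f_{k-1}(0)|\le C(k,M,\delta)\max|f_k|$.
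\end{lemma}

\begin{proof}
Let $\max|f_k|\le1$, $h=\delta/k$, $\theta=\min(1,1/(4M\delta))$ and
$H=|f_{k-1}(0)|$. By Lemma \ref{l:sub}, on each interval of length $h$ each
$f_i$ takes a value of modulus at most $C_0=C_0(k,M,\delta)$. Suppose that
$H\theta^k\ge2C_0$. We show that, for $1\le j\le k$, there are $j$ points in
$[-(j-1)h,(j-1)h]$ at which $f_{k-j}$ has alternating signs and modulus at least
$H\theta^{j-1}$. For $j=k$ this contradicts the assumption.

For $j=1$ take the point $0$. Given $j<k$ such points, add one point of
$[-jh,-(j-1)h]$ and one of $[(j-1)h,jh]$ at which $|f_{k-j}|\le C_0$. The $j+1$
increments of $f_{k-j}$ between neighbouring points have alternating signs and
modulus at least $H\theta^{j-1}/2$. Now \eqref{eq:mv} gives the required $j+1$
points for $f_{k-j-1}$.
\end{proof}

The rest of this section is a version of known facts on the number of sign
changes, an idea which goes back to Myshkis; see \cite{MP,Cao,MS}. We give the
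proofs because our coefficients are only measurable. A \emph{$k$-alternance} of
a real function $x$ is a set of points
$$
s_1<\dots<s_k,\qquad r(s_k)<s_1,\qquad x(s_i)x(s_{i+1})<0\quad(1\le i<k).
$$
An integer $k\ge2$ is \emph{admissible} if $(-1)^kb>0$.

\begin{proposition}\label{p:alt}
Let $x$ be a real solution starting at $t_0$ and continuous on
$[r(t_0),\infty)$, and let $k$ be admissible. If $x$ has no $k$-alternance in
$[r(t_0),t_0]$, then it has none in $[r(t_0),\infty)$.
\end{proposition}

\begin{proof}
Take a $k$-alternance with $s_k>t_0$ and put $s'=\max(s_{k-1},t_0)$. If
$x(s')x(s_k)>0$, then $s'=t_0>s_{k-1}$, and replacing $s_k$ by $t_0$ gives a
contradiction. Otherwise there is $s\in(s',s_k)$ with
$$
\sgn x(r(s))=\sgn b\cdot\sgn x(s_k)=-\sgn x(s_1).
$$
Then $r(s),s_1,\dots,s_{k-1}$ is again a $k$-alternance in $[r(t_0),\infty)$.
This step decreases the sum of the points by at least $\inf(t-r(t))$, so after
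finitely many steps we reach a contradiction.
\end{proof}

Put $\delta=\frac13\inf(t-r(t))$ and $L=2\sup(t-r(t))$.

\begin{proposition}\label{p:back}
Let a real solution $x$ start at $t_0$ and have no $k$-alternance in
$[t_0,\infty)$, where $k\ge 2$. Then
\begin{equation}\label{eq:back}
|x(t)|\le C_k\max_{[t+\delta,\,t+L]}|x|,\qquad t\ge t_0+kL,
\end{equation}
where $C_k\ge1$ depends only on $k$ and on the equation.
\end{proposition}

\begin{proof}
Consider the chain $f_j=x\circ R^{j-k+1}$, $0\le j\le k$, on
$I=[t-\delta,t+\delta]$. Since $r(t+\delta)<t-\delta$, any $k$ points of
alternation of $f_0$ would give a $k$-alternance of $x$. So Lemma \ref{l:markov}
applies, and $R(I)\subset[t+\delta,t+L]$.
\end{proof}

\begin{corollary}\label{c:fin}
Let a real solution $x$ start at $t_0$ and have finitely many zeros in some
interval $[r(t_1),t_1]\subset[t_0,\infty)$. Then, for some $k$, it has no
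$k$-alternance in $[t_1,\infty)$ and satisfies \eqref{eq:back} for all large
$t$. This solution is not small.
\end{corollary}

\begin{proof}
Apply the two propositions with a large admissible $k$. By backward uniqueness
there is a large $t$ with $x(t)\ne0$. Iteration of \eqref{eq:back} gives points
$s_n\ge t+n\delta$ with $|x(s_n)|\ge C_k^{-n}|x(t)|$.
\end{proof}

\section{Absence of small solutions}\label{s:small}

\subsection{Formulation of the result}

\begin{theorem}\label{th:main}
Assume \eqref{eq:H} and let $x$ be a nontrivial real solution of
\begin{equation}\label{eq:const}
\dot x(t)=a(t)x(t)+b(t)x(t-1)
\end{equation}
starting at $0$. There are $N$ and $\kappa>0$, depending on $x$, such that for
all large $t$ the function $x$ has at most $N$ zeros in $[t-1,t]$ and
\begin{equation}\label{eq:low}
\max_{[t,t+1]}|x|\ge\kappa\max_{[t-1,t]}|x|>0 .
\end{equation}
In particular, every small solution of \eqref{eq:const}, real or complex, is
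trivial.
\end{theorem}

The proof is based on an approximation theorem. Given weights $w_1,w_2,\dots$
on $[\alpha,\beta]$, put
$$
p_{n,n}=1,\qquad p_{n,j-1}(s)=\int_\alpha^s w_j\,p_{n,j}\quad(1\le j\le n),
\qquad p_n=p_{n,0}.
$$
Finite real linear combinations of $p_0,p_1,\dots$ are called \emph{generalized
polynomials}. If all $w_n=1$, then $p_n=(s-\alpha)^n/n!$.

\begin{theorem}\label{th:W}
Let the weights satisfy $1/M\le|w_n|\le M$ for all $n$. If all functions of an
infinite chain vanish at $\alpha$ and $\beta$, then they vanish identically.
The generalized polynomials are dense in the real space $C[\alpha,\beta]$.
\end{theorem}

\subsection{Preliminary estimates}

The first lemma holds for arbitrary weights.

\begin{lemma}\label{l:dual}
Let $\nu$ be a real measure on $[\alpha,\beta]$, $f_0(s)=\nu([\alpha,s])$ and
$f_n(s)=\int_\alpha^sw_nf_{n-1}$. Then $\nu$ annihilates the generalized
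polynomials if and only if $f_n(\beta)=0$ for all $n\ge0$. For such a measure,
$f_1=0$ implies $\nu=0$.
\end{lemma}

\begin{proof}
Integration by parts gives the triangular system
$$
\int p_n\,d\nu=\sum_{j=0}^n(-1)^jf_j(\beta)\,p_{n,j}(\beta).
$$
If $f_1=0$, then $f_0=0$ on $[\alpha,\beta)$ by right continuity. Together with
$f_0(\beta)=0$ this gives $\nu=0$.
\end{proof}

For $\mathbf t=(t_1,\dots,t_n)$ put $D(\mathbf t)=\det(p_{j-1}(t_i))_{i,j=1}^n$
and $\Delta(\mathbf t)=\prod_{i<j}(t_j-t_i)$.

\begin{lemma}\label{l:det}
Let $1/M\le w_j\le M$ and $\gamma_n=\prod_{j<n}1/j!$. For distinct
$t_1,\dots,t_n$ we have
$$
M^{-n(n-1)/2}\le\frac{D(\mathbf t)}{\gamma_n\Delta(\mathbf t)}\le M^{n(n-1)/2}.
$$
\end{lemma}

\begin{proof}
We may assume $t_1<\dots<t_n$. Subtraction of neighbouring rows gives the
classical recursion (see \cite{KS})
$$
D(\mathbf t)=\int_{t_1}^{t_2}\!\cdots\int_{t_{n-1}}^{t_n}
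w_1(s_1)\cdots w_1(s_{n-1})\,\widetilde D(s_1,\dots,s_{n-1})\,ds_{n-1}\cdots ds_1,
$$
where $\widetilde D$ corresponds to the weights $w_2,w_3,\dots$. For unit
weights $D=\gamma_n\Delta$. The lemma follows by induction on $n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:W}}

By Lemma \ref{l:dual}, the density follows from the first statement applied to
the chain $f_1,f_2,\dots$. Suppose that the first statement fails for some
chain. We may assume $w_n>0$.

\medskip
{\bf a.} \underline{Choice of the interval.}
The set of common zeros of all $f_n$ is closed, contains $\alpha$ and $\beta$,
and is not the whole interval. Let $(\alpha',\alpha'+h)$ be one of its
complementary intervals. Passing to the chain $h^{-n}f_n(\alpha'+hs)$ does not
change $M$. So we may assume that the interval is $[0,1]$ and that $0$ and $1$
are the only common zeros. Put
$$
\eps=\frac1{200M^4},\qquad J=[\eps,1-\eps],\qquad E=[0,\eps]\cup[1-\eps,1].
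$$
By Lemma \ref{l:rolle}, some $f_m$ has finitely many zeros in $J$. Let
$\boldsymbol\sigma=(\sigma_1,\dots,\sigma_k)$, $k\ge0$, be the interior points
of $J$ at which $f_m$ changes sign, and let $g=w_{m+1}f_m=f_{m+1}'$. From now on
the generalized polynomials and $D$ refer to the weights
$w_{m+2},w_{m+3},\dots$. By Lemma \ref{l:dual},
\begin{equation}\label{eq:orth}
\int_0^1gP\,ds=0\quad\text{for each generalized polynomial }P.
\end{equation}
We have no control of $m$, $k$ or $g$, but they stay fixed as $n\to\infty$ below.

\medskip
{\bf b.} \underline{Estimate from above.}
Let $\mathbf t\in E^n$ maximize $|D(\boldsymbol\sigma,\mathbf t)|$, a
determinant of order $k+n$. The maximum is positive by Lemma \ref{l:det}.
Consider the generalized polynomials
$$
\ell_i(s)=\frac{D(\boldsymbol\sigma,t_1,\dots,t_{i-1},s,t_{i+1},\dots,t_n)}
{D(\boldsymbol\sigma,\mathbf t)},\qquad 1\le i\le n .
$$
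By maximality, $|\ell_i|\le1$ on $E$. By Lemma \ref{l:det}, $\ell_i(s)$ has, up
to a constant factor, the sign of
$\prod_j(s-\sigma_j)\prod_{j\ne i}(s-t_j)$. Hence $g\ell_i$ does not change
sign on $J$, and \eqref{eq:orth} yields
$$
\int_J|g\ell_i|=\Bigl|\int_Eg\ell_i\Bigr|\le\|g\|_1 .
$$
By Cramer's rule, $\ell_i(s)$ is the coefficient of the row corresponding to
$t_i$ when the row $(p_j(s))_{j<k+n}$ is expanded in the rows corresponding to
$\boldsymbol\sigma,\mathbf t$. Therefore
$D(\boldsymbol\sigma,\mathbf s)/D(\boldsymbol\sigma,\mathbf t)=\det(\ell_i(s_j))$
for $\mathbf s=(s_1,\dots,s_n)$. Expanding this determinant, we obtain
\begin{equation}\label{eq:up}
Q_n:=\int_{J^n}\frac{|D(\boldsymbol\sigma,\mathbf s)|}{|D(\boldsymbol\sigma,\mathbf t)|}
\prod_{j=1}^n|g(s_j)|\,d\mathbf s\le n!\,\|g\|_1^n .
\end{equation}

\medskip
{\bf c.} \underline{Estimate from below.}
Choose $\eta>0$ and a set $A\subset J$ of measure $1/2$ on which $|g(s)|\ge\eta$
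and $|s-\sigma_j|\ge\eta$ for all $j$. At least $n(n-2)/4$ pairs of the points
$t_i$ lie in the same component of $E$, so
$|\Delta(\mathbf t)|\le\eps^{n(n-2)/4}$. For $\mathbf s\in A^n$, Lemma
\ref{l:det} now gives
$$
\frac{|D(\boldsymbol\sigma,\mathbf s)|}{|D(\boldsymbol\sigma,\mathbf t)|}
\ge M^{-(n+k)^2}\eta^{kn}\,\eps^{-n(n-2)/4}\,|\Delta(\mathbf s)| .
$$
For every $s$, the mean of $\log|s-s'|$ over $s'\in A$ is at least
$2\int_{-1/4}^{1/4}\log|v|\,dv=-\log(4e)$. By Jensen's inequality, the mean of
$|\Delta|$ over $A^n$ is at least $(4e)^{-n^2/2}$. Thus
\begin{equation}\label{eq:down}
Q_n\ge M^{-(n+k)^2}\eta^{(k+1)n}\,2^{-n}(4e)^{-n^2/2}\,\eps^{-n(n-2)/4}.
\end{equation}
We take roots of order $n^2$ in \eqref{eq:up} and \eqref{eq:down} and let
$n\to\infty$. The result is $\eps\ge(4e)^{-2}M^{-4}$. This contradicts the
choice of $\eps$, since $(4e)^2<200$. \qed

\subsection{Proof of Theorem \ref{th:main}}

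Consider the chain $f_n(s)=x(s+n)$, $n\ge0$, on $[0,2]$. Its weights $b(s+n)$
have uniform upper and lower bounds. If $s_0\in[0,1]$ were a common zero of all
$f_n$, then so would be $s_0+1$. Theorem \ref{th:W} would give $x=0$ on
$[s_0,\infty)$, and $x$ would be trivial. Hence there is no common zero. By
Lemma \ref{l:rolle}, $x$ has finitely many zeros in $[n,n+1]$ for all large $n$,
and Corollary \ref{c:fin} applies with some $k$.

Let $t$ be large, and suppose that $x$ has $k+1$ zeros in $[t-1,t]$. In each of
the $k$ gaps between them $x(\cdot-1)$ takes both signs, by \eqref{eq:mv}. This
produces a $k$-alternance, which is impossible. So we may take $N=k$.

Starting from any point of $[t-1,t]$, a bounded number of applications of
\eqref{eq:back} brings us into $[t,t+L]$. Hence
$$
\max_{[t-1,t]}|x|\le C\max_{[t,t+L]}|x|\le C'\max_{[t,t+1]}|x|,
$$
where the last inequality follows by integrating the equation. This proves
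\eqref{eq:low}. For a complex small solution consider its real and imaginary
parts. \qed

\begin{corollary}
Let $F\in C^1(\R^3)$ be real. Suppose that $F_v$, $F_w$ and $1/F_w$ are bounded
on $\{(t,v,w):t\ge0,\ |v|,|w|\le K\}$ for every $K$. Then the difference of two
distinct bounded real solutions of $\dot x(t)=F(t,x(t),x(t-1))$, $t>0$, with
continuous initial data satisfies the conclusion of Theorem \ref{th:main}.
\end{corollary}

Indeed, the difference solves \eqref{eq:const}, where $a$ and $b$ are the means
of $F_v$ and $F_w$ over the segment joining the two solutions.

\subsection{Cyclic systems}

The next theorem covers, in particular, the equations $x^{(d)}(t)=b(t)x(t-1)$.

\begin{theorem}
Let each pair $a_j,b_j$ satisfy \eqref{eq:H}, and let $z$ solve the system
$$
\dot z_j=a_jz_j+b_jz_{j-1}\quad(1\le j\le d),\qquad z_0(t)=z_d(t-1),\qquad t>0.
$$
If $x=z_d$ decays faster than every exponential, then $z$ is trivial.
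\end{theorem}

\begin{proof}
Let $z$ be real and nontrivial. The functions
$f_{nd+j-1}(s)=z_j(s+n)\exp(-\int_n^{n+s}a_j)$, $n\ge0$, $1\le j\le d$, form a
chain on $[0,2]$ whose weights have uniform bounds. As above, there is $m\ge1$
such that $x$ has finitely many zeros in each bounded part of $[m,\infty)$.

Let $s_1<\dots<s_k$ be a $k$-alternance of $x$ with $s_1>m+3$, $k>d$ and
$(-1)^kb_1\cdots b_d>0$. Put $s_i^0=s_i$. Using \eqref{eq:mv}, choose successively
$s_i^j\in(s_{i-1}^{j-1},s_i^{j-1})$, $1\le j\le d$, so that
$$
\sgn z_{d-j}(s_i^j)=\sgn b_{d-j+1}\cdot\sgn z_{d-j+1}(s_i^{j-1}).
$$
Put $s_{i-k}=s_i^d-1$. Then $s_0<s_1$ and $\sgn x(s_{i-k})=(-1)^k\sgn x(s_i)$.
We do this for $i=k,k-1,\dots$, using the new points and keeping all earlier
choices, as long as the points stay to the right of $m$. We obtain an increasing
sequence on which $x$ alternates, and
$$
s_{i-d}-1<s_{i-k}<s_i-1 .
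$$
So the sequence passes through $[m+1,m+3]$, and any $k-d+1$ consecutive points
of it lie in an interval of length less than $1$. Hence $x$ has at least $k-d$
zeros in $[m+1,m+3]$, which bounds $k$.

By \eqref{eq:mv}, the number of alternations of each $z_j$ on far intervals of
length less than $1$ is then bounded too. Lemma \ref{l:markov} gives
$|z_{j-1}(t)|\le C\max_{|s-t|\le1/(4d)}|z_j(s)|$ for large $t$ and $1\le j\le d$.
Thus $|x(t-1)|\le C^d\max_{|s-t|\le1/4}|x(s)|$. As in Corollary \ref{c:fin}, $x$
cannot decay faster than every exponential.
\end{proof}

\subsection{Two examples}

Neither of the two conditions on $b$ in the second half of \eqref{eq:H} can be
dropped.

\medskip
{\bf a.} The role of the sign is well known, see \cite{HV}. For $a=0$ and
$b=\sgn\sin2\pi t$, the formula $x(n-1+s)=(\int_0^sb)^n/n!$, $0\le s<1$,
$n\ge0$, defines a small solution.

\medskip
{\bf b.} A nontrivial small solution may also exist when $a=0$ and
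$c(1+t)^{-5}\le b(t)\le1$. Put $\zeta_0=3$ and, for $n\ge1$ and $0\le s\le1$,
$$
\zeta_n=1+n^{-5/2},\qquad
w_n(s)=e^{-5/2}n^{-5}\,\frac{(\zeta_{n-1}-s)^{n-1}}{(\zeta_n-s)^{n+1}} .
$$
Then $cn^{-5}\le w_n\le1$. Fix $m\ge1$ and let
$h_n=((\zeta_n-s)/(\zeta_m-s))^{n+1}$. For $1\le n\le m$ the derivative
$h_{n-1}'$ is a nonzero multiple of $w_nh_n$, and $h_m=1$. Hence the generalized
polynomials form the span of $1$ and the fractions $1/(\zeta_m-s)$, $m\ge1$. For
$\zeta_m\downarrow1$, a classical theorem on rational functions with prescribed
poles says that this span is dense in $C[0,1]$ if and only if
$\sum\sqrt{\zeta_m-1}=\infty$, see \cite{Ach} or \cite[Ch.~4]{BE}. In our case
the series converges. Take a nonzero annihilating measure and the functions
$f_n$ from Lemma \ref{l:dual}, and put $b(n-1+s)=w_n(s)$, $x(n-1+s)=f_n(s)$ for
$0\le s<1$. Then $x$ is a nontrivial solution, and $|f_n|\le\sup|f_0|/n!$.

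\section{Completeness and structure of the optimal solution}\label{s:opt}

The systems constructed below are analogous to the Floquet bundles of parabolic
equations \cite{CLM}. For constant coefficients they consist of exponential
polynomials.

\begin{theorem}\label{th:comp}
Assume \eqref{eq:H}. There are real solutions $e_1,e_2,\dots$ of
\eqref{eq:const} and $y_1,y_2,\dots$ of its adjoint equation, defined on the
whole line, with the following properties.
\begin{enumerate}
\item $|e_j(t)|+|y_j(t)|\le C_je^{C_j|t|}$ and $\langle e_i,y_j\rangle_t=\delta_{ij}$.
\item For admissible $k$, no real linear combination of $e_1,\dots,e_{k-1}$ has
a $k$-alternance.
\item At each moment $t$ the states of the $e_j$ are complete in $\cM$ and in
$C[-1,0]$, and the functionals $\langle\cdot,y_j\rangle_t$ separate the points
of $\cM$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf a.} \underline{Construction.}
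Consider the solutions which start at $-n$ and are equal to $1,t,t^2,\dots$ on
$[-n-1,-n]$. Their states at $0$ are linearly independent by backward
uniqueness. The Gram--Schmidt process turns them into solutions
$v_1^n,v_2^n,\dots$ whose states at $0$ are orthonormal in $\cM$. A polynomial
of degree at most $k-2$ has no $k$-alternance. So, by Proposition \ref{p:alt},
for admissible $k$ no real combination of $v_1^n,\dots,v_{k-1}^n$ has one.

Using \eqref{eq:back} for $t<0$ and the equation for $t\ge0$, we obtain
$|v_j^n(t)|\le C_je^{C_j|t|}$ for $t\ge-n+C_j$, with $C_j$ independent of $n$.
The equation also gives equicontinuity. Along a subsequence each $v_j^n$
converges locally uniformly to a solution $v_j$ on $\R$. For admissible $k$ let
$F_k$ be the real span of $v_1,\dots,v_{k-1}$. These spaces are nested,
$\dim F_k=k-1$, and the elements of $F_k$ are exponentially bounded and have no
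$k$-alternance. Let $F_k^*$ be the analogous spaces for the adjoint equation.

A nonzero $x\in F_k$ cannot vanish on an interval. Otherwise it vanishes on all
shifts of this interval by negative integers, so $x(s-n)=0$ for some $s$ and all
$n\ge0$. After $n$ integrations we get
$$
\max_{[s,s+1]}|x|\le\frac{\|b\|_\infty^n}{n!}\max_{[s-n,s-n+1]}|x|\to0,
$$
and hence $x=0$.

\medskip
{\bf b.} \underline{Non-orthogonality.}
Let $k$ be admissible, and let $y$ be a real adjoint solution starting to the
right of $t+1$. Suppose that $y$ has finitely many zeros and $p\le k-2$ sign
changes in $(t,t+1)$. We claim that $y$ does not annihilate $F_k$. Assume the
contrary.

Let first $p\le k-3$. Split $(t,t+1)$ into $k-2$ consecutive intervals $I_i$ on
which $y$ does not change sign, and put
$\Lambda_i(x)=\int_{I_i}b(s)x(s-1)y(s)\,ds$. Some nonzero $x\in F_k$ satisfies
the $k-2$ conditions
$$
x(t)=0,\qquad\Lambda_1(x)=\dots=\Lambda_{k-3}(x)=0 .
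$$
Since $\langle x,y\rangle_t=0$, also $\Lambda_{k-2}(x)=0$. So $x(\cdot-1)$ takes
both signs in each $I_i$, and $x$ alternates at some points
$s_1<\dots<s_{k-1}$ of $(t-1,t)$. Since $x(t)=0$, there is $s\in(s_{k-1},t)$ with
$$
\sgn x(s-1)=-\sgn b\cdot\sgn x(s_{k-1})=-\sgn x(s_1).
$$
Thus $s-1,s_1,\dots,s_{k-1}$ is a $k$-alternance, a contradiction.

Let now $p=k-2$. The sign changes split $(t,t+1)$ into $k-1$ intervals $I_i$.
Define $\Lambda_i$ as before, but add the term $x(t)y(t)$ to $\Lambda_{k-1}$.
Since $(-1)^pb>0$, the number $y(t)$ is zero or has the sign of $by$ on
$I_{k-1}$. So each $\Lambda_i$ is given by a measure of one sign. Some nonzero
$x\in F_k$ is annihilated by $\Lambda_1,\dots,\Lambda_{k-2}$, and hence by
$\Lambda_{k-1}$. Then $x(\cdot-1)$ takes both signs in each of the $k-1$
intervals, which again gives a $k$-alternance.

\medskip
{\bf c.} \underline{Conclusion.}
A nonzero real functional on the states at any moment is given by a nontrivial
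adjoint solution $y$. By Theorem \ref{th:main}, $y$ has finitely many zeros in
unit intervals far to the left. By step {\bf b}, it does not annihilate $F_k$
for large $k$. So $\bigcup F_k$ is complete in $\cM$ at each moment. The
solution operator over a unit time interval is bounded from $\cM$ to $C[-1,0]$,
and its range contains $C^1[-1,0]$. This gives completeness in $C[-1,0]$. By
symmetry $\bigcup F_k^*$ is complete, that is, it separates the points of $\cM$.

Finally, a nonzero $y\in F_k^*$ has no $k$-alternance, so step {\bf b} applies to
it with the same $k$. Thus the pairing of $F_k$ with $F_k^*$ is nondegenerate.
Biorthogonal bases of $F_k$ and $F_k^*$ can therefore be extended to
biorthogonal bases of $F_{k+2}$ and $F_{k+2}^*$. This defines $e_j$ and $y_j$.
\end{proof}

Each initial state $(\xi,\varphi)\in\cM$ is therefore determined by its Fourier
coefficients
$$
c_j=\xi\,y_j(0)+\int_0^1b(s)\varphi(s-1)y_j(s)\,ds .
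$$
Fix $T>1$. By step {\bf a} the functions $y_j$ are linearly independent on
$(0,T)$, so the matrices $G_n=\bigl(\int_0^Ty_iy_j\,dt\bigr)_{i,j\le n}$ are
invertible.

\begin{theorem}\label{th:opt}
Assume \eqref{eq:H}. A function $u\in L^2(0,T)$ is a null control for
\eqref{eq:1} with initial data $(\xi,\varphi)$ if and only if
\begin{equation}\label{eq:mom}
\int_0^Tu\,y_j\,dt=-c_j,\qquad j=1,2,\dots
\end{equation}
The optimal control exists and equals the limit in $L^2(0,T)$ of the functions
$$
u_n=-\sum_{i,j\le n}(G_n^{-1})_{ij}\,c_j\,y_i .
$$
\end{theorem}

\begin{proof}
For a solution of \eqref{eq:1} we have $\frac d{dt}\langle x,y_j\rangle_t=uy_j$.
So \eqref{eq:mom} means that $\langle x,y_j\rangle_T=0$ for all $j$. By Theorem
\ref{th:comp} this holds exactly when the state at $T$ is zero. Null controls
exist: let $x$ go linearly from $\xi$ to $0$ on $[0,T-1]$, put $x=0$ afterwards,
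and find $u$ from \eqref{eq:1}. By \eqref{eq:mom}, $u_n$ is the orthogonal
projection of every null control onto the span of $y_1,\dots,y_n$. Hence $u_n$
converges to the projection of every null control onto the closed span of all
$y_j$. This projection satisfies \eqref{eq:mom}, so it is the null control of
least norm.
\end{proof}

\section{The case of a periodic variable delay}\label{s:var}

Consider \eqref{eq:hom} with $r(t)=t-\tau(t)$, where
\begin{equation}\label{eq:per}
a,b,\tau\ \text{have period }1,\qquad\tau\in C^2(\R),\quad\tau>0,\quad\tau'<1 .
\end{equation}
The monodromy operator $U$ acts in $\CC\times L^2(r(0),0)$, and some power of it
is compact. The \emph{Floquet solutions} are those generated by its root vectors
with nonzero eigenvalues. The map $r$ defines a diffeomorphism of the circle
$\R/\ZZ$. A point $\alpha$ belongs to a \emph{cycle} if
$r^q(\alpha)-\alpha\in\ZZ$ for some $q\ge1$. For the least such $q$, the number
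$(r^q)'(\alpha)$ is the \emph{multiplier} of the cycle. The dynamics of this map
is known to affect the analyticity of solutions \cite{MN2} and the Lyapunov
spectrum \cite{MOR}. It also affects completeness.

\begin{theorem}\label{th:var}
Assume \eqref{eq:H} and \eqref{eq:per}.
\begin{enumerate}
\item If $r$ has no cycles, then all small solutions are trivial and the Floquet
solutions are complete.
\item If $r$ has a cycle with multiplier greater than $1$, then the small
solutions form a space of infinite dimension.
\item If $r$ has a cycle with multiplier less than $1$, then the closed span of
the Floquet solutions has infinite codimension.
\end{enumerate}
\end{theorem}

For \eqref{eq:ex} the points $0$ and $1/2$ are cycles with multipliers
$1-2\pi\eps$ and $1+2\pi\eps$, so both (2) and (3) apply. The theorem does not
cover maps which have cycles, all of them with multiplier $1$.

\begin{proof}
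{\bf a.} \underline{Duality.}
A functional $\psi$ annihilates all Floquet solutions if and only if the
meromorphic function $(I-zU^*)^{-1}\psi$ has no poles, that is,
$\|U^{*n}\psi\|^{1/n}\to0$. By \eqref{eq:pair} this means that $y(-t)$ is small,
where $y$ is the adjoint solution representing $\psi$. The cycles of $-R(-t)$
correspond to those of $r$ and have the reciprocal multipliers. So it suffices
to prove the statements on small solutions in (1) and (2). As before, $a=0$.

\medskip
{\bf b.} \underline{Proof of (1).}
Let $x$ be a nontrivial real small solution starting at $0$. Its shifts
$x(\cdot+j)$, $j=0,1,\dots$, are small solutions too. We claim that for some
$t\in I=[0,R(0)]$
\begin{equation}\label{eq:quad}
x(R^n(t)+j)=0\quad\text{for all }n,j\ge0 .
\end{equation}
Otherwise $I$ is covered by finitely many compact intervals $I_i\subset I$ such
that $x(R^{n_i}(s)+j_i)\ne0$ on $I_i$. Put $z=\sum_{j\le\max j_i}\lambda_jx(\cdot+j)$
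with real $\lambda_j$. On $I_i$ the equation $z(R^{n_i}(s))=0$ takes the form
$\lambda_{j_i}=\phi(s)$, where $\phi$ is absolutely continuous and depends only
on the other $\lambda_j$. By Banach's indicatrix theorem, $\phi$ takes almost
every value finitely many times. So, for almost all $(\lambda_j)$, each
$z\circ R^{n_i}$ has finitely many zeros in $I_i$. By Lemma \ref{l:rolle}, the
small solution $z$ then has finitely many zeros in $R^n(I)$ for large $n$. This
contradicts Corollary \ref{c:fin} and proves \eqref{eq:quad}.

By Denjoy's theorem, a $C^2$ circle diffeomorphism without cycles is
topologically conjugate to an irrational rotation. Hence the points
$R^{-n}(t+j)$, $n,j\ge0$, are dense in $\R$. Choose two of them,
$0<\alpha<\beta$, so that $x\ne0$ on $[\alpha,\beta]$. By \eqref{eq:quad} there
is $m$ such that $f_n=x\circ R^n$ vanishes at $\alpha$ and $\beta$ for all
$n\ge m$. Applying \eqref{eq:mv} from $f_{m+p}$ downwards, we see that $f_m$ has
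at least $p$ zeros in $(\alpha,\beta)$ for every $p$. By Lemma \ref{l:rolle} it
has at most $m$, a contradiction.

\medskip
{\bf c.} \underline{The weights in case (2).}
Let $\alpha$ belong to the cycle. Shifting it by an integer, we may assume
$R(\alpha)\le0$. For some integer $\rho$ the map $h=R^q-\rho$ satisfies
$h(\alpha)=\alpha$ and $h'(\alpha)=\theta^q$ with $0<\theta<1$. Let $\beta$ be
the next fixed point of $h$ to the right of $\alpha$. Then
$\beta\le\min(R(\alpha),\alpha+1)$, and $h(s)<s$ on $(\alpha,\beta)$. On
$[\alpha,\beta]$ consider the weights
\begin{equation}\label{eq:self}
w_n=|b\circ R^n|\,(R^n)',\quad n\in\ZZ;\qquad w_{n+q}=(w_n\circ h)\,h' .
\end{equation}
Fix $V=[\alpha,\gamma]$ with $\alpha<\gamma<\beta$. On $V$ the iterates of $h$
tend to $\alpha$ at a uniform geometric rate, and $\log h'$ is Lipschitz. Hence
there is $C=C(\gamma)\ge1$ such that on $V$
\begin{equation}\label{eq:dist}
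C^{-1}\theta^n\le w_n\le C\theta^n\quad(n\ge0),\qquad
w_n\ge C^{-1-|n|}\theta^n\quad(n<0).
\end{equation}

\medskip
{\bf d.} \underline{Estimate of the coefficients.}
Let $P=\sum c_np_n$ be a generalized polynomial for the weights $w_1,w_2,\dots$,
and put $d_n=|c_n|\theta^{n(n+1)/2}$. We claim that, for some $k_0$ independent
of $P$,
\begin{equation}\label{eq:coef}
d_n\le\theta^{n^{3/2}}\|P\|_{C[\alpha,\beta]},\qquad n\ge k_0 .
\end{equation}
Let $k$ maximize $d_k\theta^{-k^{3/2}}$ over $k\ge k_0$. It suffices to prove
\eqref{eq:coef} for $n=k$, and we may assume $d_k>0$. By convexity of $n^{3/2}$,
$$
d_n\le d_k\,\theta^{\frac32\sqrt k\,(n-k)},\qquad n>k .
$$
Let $l$ be the largest multiple of $q$ not exceeding $\frac54\sqrt k$, and put
$$
P_j=\Bigl(\sum_{n\ge j}c_np_{n,j}\Bigr)\circ h^{-l/q}.
$$
By \eqref{eq:self}, this change of variable shifts the indices of all weights by
$-l$. In particular $P_{j-1}'=w_{j-l}P_j$. If $k_0$ is large, then $l\le k$, and
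the upper bound in \eqref{eq:dist} gives, on $V$,
$$
|P_k-c_k|\le\sum_{n>k}|c_n|\prod_{i=k+1}^nC\theta^{i-l}
\le|c_k|\sum_{n>k}\bigl(C\theta^{\frac32\sqrt k-l}\bigr)^{n-k}\le\frac{|c_k|}2 .
$$
Apply Lemma \ref{l:sub} to the chain $P_k,P_{k-1},\dots,P_0$ on $V$, with the
lower bounds from \eqref{eq:dist}. We get
$$
\|P\|_{C[\alpha,\beta]}\ge\max_V|P_0|\ge
\frac{d_k}2\,\theta^{-kl}\,C^{-k-l^2}\Bigl(\frac{|V|}{(k+1)^2}\Bigr)^k .
$$
Here $kl=\frac54k^{3/2}+O(k)$, and the last two factors are $e^{-O(k\log k)}$.
This proves \eqref{eq:coef} for large $k_0$.

By \eqref{eq:dist} and \eqref{eq:coef},
$\max_V|c_np_n|\le C^n\theta^{n^{3/2}}\|P\|$ for $n\ge k_0$. So, on the
generalized polynomials, the restriction $C[\alpha,\beta]\to C(V)$ is a norm
limit of operators of finite rank. On the whole of $C[\alpha,\beta]$ it is not
compact. Hence the closure of the generalized polynomials has infinite
codimension, and the annihilating measures form a space of infinite dimension.

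\medskip
{\bf e.} \underline{Construction of small solutions.}
Given an annihilating measure $\nu$, take $f_n$ from Lemma \ref{l:dual} and put,
for $n\ge0$,
$$
x(R^n(s))=\begin{cases}(\sgn b)^nf_n(s),&\alpha\le s<\beta,\\
0,&\beta\le s<R(\alpha).\end{cases}
$$
Since $f_n(\alpha)=f_n(\beta)=0$ for $n\ge1$, this is a solution starting at
$R(\alpha)$. The map taking $\nu$ to the state of $x$ at $0$ is injective, by
Lemma \ref{l:dual} and backward uniqueness. It remains to show that $x$ is
small. Integrating from the right end, we obtain
$$
\max|f_n|\le K_n\sup|f_0|,\qquad
K_n=\int_{\alpha<s_n<\dots<s_1<\beta}\prod_{i=1}^nw_i(s_i)\,d\mathbf s .
$$
The integrals $\int_\alpha^\beta w_i$ are bounded by a constant $B\ge1$. Put
$$
\eps_m=\sup_{i\ge1}\iint_{\alpha<s'<s<\beta}w_i(s)\,w_{i+m}(s')\,ds'\,ds .
$$
By \eqref{eq:self} the double integral is $q$-periodic in $i$. By
\eqref{eq:dist}, $\int_\alpha^sw_{i+m}\to0$ as $m\to\infty$ for each $s<\beta$.
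So $\eps_m\to0$ by dominated convergence. Among $1,\dots,n$ there are at least
$n/2-m$ disjoint pairs $(i,i+m)$. Keeping only the inequalities $s_{i+m}<s_i$
for these pairs, we get $K_n\le B^n\eps_m^{n/2-m}$ whenever $\eps_m\le1$. Thus
$K_n^{1/n}\to0$, and $x$ is small.
\end{proof}

\begin{remark}
In case (2) there are nonzero states all of whose Floquet coefficients vanish.
By backward uniqueness, $u=0$ is not a null control for them. Hence for these
equations no summation method applied to the Floquet series can recover the
optimal control for all initial data.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ach} N.~I. Achieser, \emph{Theory of Approximation}, Ungar, New York, 1956.

\bibitem{BM} H.~T. Banks, A.~Manitius, Projection series for retarded functional
differential equations with applications to optimal control problems,
\emph{J. Differential Equations} 18 (1975), 296--332.

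\bibitem{BL} P.~Barkhayev, Yu.~Lyubarskii, Summation method in optimal control
problem with delay, arXiv preprint, December 2021.

\bibitem{BE} P.~Borwein, T.~Erd\'elyi, \emph{Polynomials and Polynomial
Inequalities}, Springer, New York, 1995.

\bibitem{Cao} Y.~Cao, The discrete Lyapunov function for scalar differential delay
equations, \emph{J. Differential Equations} 87 (1990), 365--390.

\bibitem{CLM} S.-N. Chow, K.~Lu, J.~Mallet-Paret, Floquet bundles for scalar
parabolic equations, \emph{Arch. Rational Mech. Anal.} 129 (1995), 245--304.

\bibitem{CV} K.~L. Cooke, S.~M. Verduyn Lunel, Distributional and small solutions
for linear time-dependent delay equations, \emph{Differential Integral Equations}
6 (1993), 1101--1117.

\bibitem{Ga} \'A.~Garab, Absence of small solutions and existence of Morse
decomposition for a cyclic system of delay differential equations,
\emph{J. Differential Equations} 269 (2020), 5463--5490.

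\bibitem{HV} J.~K. Hale, S.~M. Verduyn Lunel, \emph{Introduction to Functional
Differential Equations}, Springer, New York, 1993.

\bibitem{He} D.~Henry, Small solutions of linear autonomous functional
differential equations, \emph{J. Differential Equations} 8 (1970), 494--501.

\bibitem{KV} M.~A. Kaashoek, S.~M. Verduyn Lunel, \emph{Completeness Theorems and
Characteristic Matrix Functions}, Birkh\"auser, Cham, 2022.

\bibitem{KS} S.~Karlin, W.~J. Studden, \emph{Tchebycheff Systems: With
Applications in Analysis and Statistics}, Interscience, New York, 1966.

\bibitem{MP} J.~Mallet-Paret, Morse decompositions for delay-differential
equations, \emph{J. Differential Equations} 72 (1988), 270--315.

\bibitem{MN1} J.~Mallet-Paret, R.~D. Nussbaum, Tensor products, positive linear
operators, and delay-differential equations, arXiv:1210.0919.

\bibitem{MN2} J.~Mallet-Paret, R.~D. Nussbaum, Analyticity and nonanalyticity of
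solutions of delay-differential equations, \emph{SIAM J. Math. Anal.} 46 (2014),
2468--2500.

\bibitem{MS} J.~Mallet-Paret, G.~R. Sell, Systems of differential delay equations:
Floquet multipliers and discrete Lyapunov functions, \emph{J. Differential
Equations} 125 (1996), 385--440.

\bibitem{MOR} D.~M\"uller, A.~Otto, G.~Radons, From dynamical systems with
time-varying delay to circle maps and Koopmanism, arXiv:1701.05136.

\end{thebibliography}
\end{document}
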